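# Gram-Schmidt Feature Extraction Is Optimal in the Worst Case Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gram-Schmidt Functional Reduction (GFR), due to Yaghooti, Raviv, and Sinopoli, extracts linear features until the data can be approximately reconstructed from them by a prescribed family of nonlinear functions. We determine how far an efficient algorithm can improve on it. Suppose that some $k$ features achieve the required residual variance, and that the family has $D$ nonconstant functions of $k$ variables. Then GFR, like principal component analysis, extracts at most $D$ features. We prove that for multilinear polynomials of any degree, and for quadratic polynomials, finding $D-1$ features is NP-hard whenever $D>k$. This remains true if the residual variance may grow by any fixed power of the dimension, and the reconstruction may use polynomials whose degree is any fixed power of the dimension. For the family of all polynomials of a fixed degree, the bounds agree up to an additive $O(k)$. An asymptotically tight lower bound holds for bounded data, even if a small constant fraction of the points may be discarded. Finally, for multilinear families, GFR approximates the variance explained by the best $k$ features within the ratio $k/D$, and every better constant ratio is NP-hard to achieve.

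## I. Introduction

Linear feature extraction replaces each point of a dataset by a few of its linear projections. The features are judged by how well the data can be rebuilt from them. If the reconstruction, or *decoder*, is linear too, then principal component analysis (PCA) finds the best features. With a nonlinear decoder far fewer features may suffice, and they may lie in directions of very small variance.

Yaghooti, Raviv, and Sinopoli [1] proposed *Gram-Schmidt Functional Reduction* (GFR) for this setting. Given a function family $\mathcal F$, GFR subtracts from the data its best approximation by functions in $\mathcal F$ of the features found so far. The top principal direction of the remainder is the next feature. The process ends when the variance of the remainder is at most $\epsilon^2$ in every direction. In the experiments of [1], where $\mathcal F$ mostly consists of multilinear polynomials, GFR often reaches this threshold with far fewer features than PCA.

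The analysis in [1] bounds the conditional entropy at termination, but it does not compare the number of extracted features with the smallest possible one. Such a comparison is easy to make. If $k$ features suffice and $\mathcal F$ has $D$ nonconstant functions of $k$ variables, then the data is close to a $D$-dimensional subspace, and GFR stops within $D$ steps. This bound looks crude, since PCA satisfies it as well. For all multilinear polynomials, it promises $2^k-1$ features where $k$ would do.

We show that for multilinear and quadratic families, no polynomial-time algorithm improves this bound by even one feature, unless P = NP.

Our datasets have $D$ visible coordinates and many hidden coordinates of negligible variance. The hidden coordinates encode a Boolean formula. A satisfying assignment gives $k$ linear functions of them whose monomials approximate the visible coordinates. If the formula is far from satisfiable, then the nonlinear terms of a decoder cannot do this job. The linear part of an accurate reconstruction must then have rank $D$.

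**Remark 1.** The results concern residual variance with respect to polynomial decoders, which is the quantity in the stopping rule of GFR. Some restriction on the decoder is necessary: any $N$ points are recovered exactly from one generic feature by polynomials of degree $N-1$.

### A. Our contributions

- We show that GFR extracts at most $D$ features, and that its first $k$ features explain at least a fraction $k/D$ of the variance explained by the best $k$ features (Section III).
- We prove that **saving one feature is NP-hard** for every family of monomials that has a nonlinear member and contains none of $z_i^3,z_i^5,\ldots$. Each such power in the family weakens the lower bound by one (Section V).
- We prove an asymptotically tight lower bound for **bounded data**, in which every decoder fails on a constant fraction of the points (Section VI).
- We prove that **the ratio $k/D$ is optimal** for multilinear families. For these families, it is hard to tell whether $k$ features remove almost all the variance, or $D-1$ features cannot noticeably lower the largest eigenvalue (Section VII).

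## II. Notations and Preliminaries

### A. Notations

A *dataset* is a list of $N$ points in $\mathbb Q^d$ with zero mean, where repetitions are allowed. We let $X$ be a uniformly random point of the list, and let $\Sigma=\mathbb E[XX^\intercal]$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=0$ for $i>d$. We write $[k]=\{1,\ldots,k\}$, and $\|\cdot\|$ is the Euclidean norm. For a vector $\beta$ of $k$ nonnegative integers, $\mathbf z^\beta=\prod_i z_i^{\beta_i}$ and $|\beta|=\sum_i\beta_i$.

As in [1], $\mathcal F$ is a family of functions of $z_1,z_2,\ldots$, and $\mathcal F(\mathbf z_{[m]})$ is the finite set of its members that depend only on $z_1,\ldots,z_m$. We assume that $\mathcal F$ contains the constant $1$ and every $z_i$. The family of all monomials of degree at most $L$ is denoted by $\mathcal P_L$.

A matrix $V\in\mathbb R^{m\times d}$ defines $m$ features $Z=VX$. A *decoder* is a random vector $\hat X$ with entries in $\operatorname{span}\mathcal F(Z_1,\ldots,Z_m)$. The best decoder is the entrywise orthogonal projection of $X$ on this span. Let $\Sigma_{\mathcal F}(V)$ be the covariance matrix of its error. By orthogonality, every decoder satisfies

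$$\Sigma_{\mathcal F}(V)\preceq \mathbb E[(X-\hat X)(X-\hat X)^\intercal].\tag{1}$$

The *residual variance* of $V$ is $\lambda_1(\Sigma_{\mathcal F}(V))$, and its *explained variance* is $\operatorname{tr}\Sigma-\operatorname{tr}\Sigma_{\mathcal F}(V)$. We let

$$\operatorname{res}_m(\mathcal F)\triangleq\inf_{V\in\mathbb R^{m\times d}}\lambda_1(\Sigma_{\mathcal F}(V)).$$

In this notation, GFR starts from $\Sigma_1=\Sigma$ and stops at step $j$ if $\lambda_1(\Sigma_j)\le\epsilon^2$. Otherwise, it takes a top unit eigenvector $\boldsymbol\nu_j$ of $\Sigma_j$ and sets $\Sigma_{j+1}=\Sigma_{\mathcal F}(V_j)$, where $V_j$ has rows $\boldsymbol\nu_1,\ldots,\boldsymbol\nu_j$.

Throughout, $k$ and $\mathcal F$ are fixed, and $D$ is the number of nonconstant members of $\mathcal F(\mathbf z_{[k]})$. When these are monomials, $\ell$ is their largest degree.

**Definition 1.** An *odd power* is a monomial $z_i^r$ with odd $r\ge3$. We let $D^*$ be the number of nonconstant monomials in $\mathcal F(\mathbf z_{[k]})$ that are not odd powers.

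**Example 1.** The common families have the following parameters.

| Family | $D$ | $D^*$ |
|---|---|---|
| Multilinear, degree at most $\ell$ [1] | $\sum_{i=1}^{\ell}\binom ki$ | $D$ |
| All multilinear [2] | $2^k-1$ | $D$ |
| Quadratic [3], [4] | $k(k+3)/2$ | $D$ |
| $\mathcal P_\ell$ | $\binom{k+\ell}{\ell}-1$ | $D-k\lfloor(\ell-1)/2\rfloor$ |

### B. Exactly-One Formulas

A *formula* $\varphi$ is a list of clauses with three literals each. A clause is satisfied if exactly one of its literals is true. We call $\varphi$ *$\gamma$-far* if every assignment violates at least a fraction $\gamma$ of its clauses.

**Theorem 1** ([8], [9], [10]). *There is a constant $\gamma>0$ such that it is NP-hard to distinguish satisfiable formulas from $\gamma$-far ones.*

This follows from the PCP theorem for 3SAT [8], [9] by a local replacement in the manner of Schaefer [10]. Each disjunction $\zeta_1\vee\zeta_2\vee\zeta_3$ is replaced by the clauses $(\neg\zeta_1,y_1,y_2)$, $(\zeta_2,y_2,y_3)$, and $(\neg\zeta_3,y_3,y_4)$, with new variables $y_i$. All our reductions are deterministic and start from Theorem 1.

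### C. Two Facts about Polynomials

Let $B$ be a symmetric $j$-linear map. Given vectors $\mathbf x_0,\ldots,\mathbf x_j$, let $\mathbf x_S=\mathbf x_0+\sum_{t\in S}\mathbf x_t$. The polarization identity states that

$$\sum_{S\subseteq[j]}(-1)^{j-|S|}B(\mathbf x_S,\ldots,\mathbf x_S)=j!\,B(\mathbf x_1,\ldots,\mathbf x_j).\tag{2}$$

We also need a standard interpolation estimate, proved in Appendix A. For an integer $K\ge1$, let $\Gamma_K=\{i/K: i=-K,\ldots,K\}$.

**Lemma 1.** *Let $p(\tau)$ be a vector-valued polynomial of degree at most $2K$. Its coefficient of $\tau^r$ has norm at most $3(2K)^{r+1}\max_{\tau\in\Gamma_K}\|p(\tau)\|$.*

## III. The Approximation Guarantee of GFR

**Theorem 2.** *The following hold for every dataset and every family $\mathcal F$.*

*(a) If $\operatorname{res}_k(\mathcal F)\le\epsilon^2$, then GFR with threshold $\epsilon$ extracts at most $D$ features.*

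*(b) After at most $k$ steps, GFR with threshold $0$ explains at least $k/D$ times the variance explained by any $k$ features.*

*Proof.* Let $W$ be the error of the best decoder after $j-1$ steps, so that $\Sigma_j=\mathbb E[WW^\intercal]$. The variable $\boldsymbol\nu_j^\intercal W$ is the difference between $Z_j$ and a member of $\operatorname{span}\mathcal F(Z_1,\ldots,Z_{j-1})$. Hence $X-W+\boldsymbol\nu_j\boldsymbol\nu_j^\intercal W$ is a decoder for $Z_1,\ldots,Z_j$, and (1) gives

$$\Sigma_{j+1}\preceq\Sigma_j-\lambda_1(\Sigma_j)\boldsymbol\nu_j\boldsymbol\nu_j^\intercal.$$

By induction,

$$\lambda_i(\Sigma_{j+1})\le\lambda_{i+j}(\Sigma)\quad\text{for all } i.\tag{3}$$

Now let $V$ have $k$ rows. The matrix $\Sigma-\Sigma_{\mathcal F}(V)$ is the covariance matrix of the best decoder, which is an affine function of $D$ random variables. Its rank is therefore at most $D$, and Weyl's inequality gives

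$$\lambda_i(\Sigma_{\mathcal F}(V))\ge\lambda_{i+D}(\Sigma)\quad\text{for all } i.\tag{4}$$

If GFR completes $D$ steps, then (3) and (4) give $\lambda_1(\Sigma_{D+1})\le\lambda_{D+1}(\Sigma)\le\operatorname{res}_k(\mathcal F)$, which proves (a). By (3), $k$ steps of GFR explain at least $\sum_{i\le k}\lambda_i(\Sigma)$. By (4), any $k$ features explain at most $\sum_{i\le D}\lambda_i(\Sigma)$. This proves (b). ∎

PCA satisfies (3) with equality, so it has both guarantees as well.

## IV. Exclusive Tuples

This section provides the tool behind all three lower bounds. We say that a multilinear form has *rank at most $m$* if fixing all but two of its arguments always leaves a bilinear form of rank at most $m$. This is the case whenever the form depends on each argument through $m$ linear functionals.

**Lemma 2.** *Fix $m\ge1$ and $q\ge2$. There are a constant $c\in(0,1]$ and a polynomial-time algorithm that maps a formula $\varphi$ to a vector $\mathbf u\in\mathbb Q^n$ and, for each $j\in[q]$, a list of $j$-tuples of vectors in $\mathbb Q^n$. A uniformly random tuple $E=(E_1,\ldots,E_j)$ from any of the lists has the following properties.*

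*(a) If $\varphi$ is satisfiable, then there is $\mathbf w\in\mathbb R^n$, the same for all lists, with $\mathbf w^\intercal\mathbf u=1$ and the following property. The numbers $\mathbf w^\intercal E_1,\ldots,\mathbf w^\intercal E_j$ always lie in $\{0,1\}$, and at most one of them is $1$.*

*(b) If $\varphi$ is $\gamma$-far, then every $j$-linear form $B$ of rank at most $m$ satisfies*

$$\Pr\big[\,|B(E_1,\ldots,E_j)|\ge c\,|B(\mathbf u,\ldots,\mathbf u)|\,\big]\ge c.$$

For $j\ge2$ and satisfiable $\varphi$, the rank-one form $\prod_t\mathbf w^\intercal\boldsymbol\xi_t$ vanishes on every listed tuple and equals $1$ at $(\mathbf u,\ldots,\mathbf u)$. Part (b) says that for $\gamma$-far formulas, no form of low rank behaves like this, even approximately. We first treat pairs.

**Lemma 3.** *Fix $m\ge1$. There are a constant $c_0\in(0,1]$ and a polynomial-time algorithm that maps $\varphi$ to a rational vector $\mathbf u_0$ and a list of rational pairs $(\mathbf p,\mathbf p')$. These satisfy (a) and (b) of Lemma 2 for $j=2$, with $\mathbf u_0,\mathbf w_0,c_0$ in place of $\mathbf u,\mathbf w,c$.*

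*Proof.* Suppose that $\varphi$ has $n_0$ variables, and let $\mathbf e_0,\ldots,\mathbf e_{n_0}$ be the standard basis of $\mathbb R^{n_0+1}$. Represent the $i$'th variable by $\mathbf e_i$ and its negation by $\mathbf e_0-\mathbf e_i$. For each clause, form the sum of its three representing vectors minus $\mathbf e_0$. Let $\Pi$ be the orthogonal projection whose kernel is spanned by these differences. It is rational and computable in polynomial time.

Let $\mathbf v_0=\Pi\mathbf e_0$, and let $\mathbf v_\zeta$ be the projection of the vector representing the literal $\zeta$. For every literal $\zeta$ and every clause $C$,

$$\mathbf v_\zeta+\mathbf v_{\neg\zeta}=\mathbf v_0,\qquad \sum_{\zeta\in C}\mathbf v_\zeta=\mathbf v_0.\tag{5}$$

Choose clauses $C_1,\ldots,C_m$ and literals $\zeta_r\in C_r$ uniformly, independently for different $r$. Define

$$\mathbf t_r=\mathbf v_{\zeta_1}\otimes\cdots\otimes\mathbf v_{\zeta_r}\otimes\mathbf v_0^{\otimes(m-r)},\qquad \mathbf u_0=\mathbf t_0,$$

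where $\otimes$ is the tensor product. By (5), $\mathbf t_{r-1}$ is the sum of $\mathbf t_r$ and two *siblings*, obtained by replacing $\zeta_r$ with the other literals of $C_r$. Thus $\mathbf u_0$ is the sum of $2m+1$ *pieces*, namely the $2m$ siblings and $\mathbf t_m$. Let $(\mathbf p,\mathbf p')$ be a uniformly random ordered pair of pieces from different positions in this sum. The list records all outcomes of these choices, and has polynomial length.

*(a)* Let $\boldsymbol\sigma=(1,\sigma_1,\ldots,\sigma_{n_0})$ encode a satisfying assignment. It is orthogonal to the kernel of $\Pi$. Hence $\boldsymbol\sigma^\intercal\mathbf v_0=1$, and $\boldsymbol\sigma^\intercal\mathbf v_\zeta$ is the truth value of $\zeta$. The inner products of $\mathbf w_0=\boldsymbol\sigma^{\otimes m}$ with the pieces lie in $\{0,1\}$ and sum to $\mathbf w_0^\intercal\mathbf u_0=1$, as required.

*(b)* We claim that for every linear functional $\psi$, at least a fraction $\gamma$ of the clauses contain two literals with

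$$|\psi(\mathbf v_\zeta)|\ge|\psi(\mathbf v_0)|/4.\tag{6}$$

We may assume that $\psi(\mathbf v_0)=1$. Set a variable to true if its $\psi$-value exceeds $1/2$, and to false otherwise. By (5), literals of value above $1/2$ are true and literals of value below $1/2$ are false. If two literals of a clause fail (6), then the third has value above $1/2$, so the clause is satisfied. Every violated clause therefore has two literals that satisfy (6), which proves the claim.

Let $B$ be a bilinear form of rank at most $m$. We may assume that $B(\mathbf u_0,\mathbf u_0)=1$. Condition on the first $r-1$ choices, and suppose that $|B(\mathbf t_{r-1},\mathbf u_0)|\ge4^{-(r-1)}$. Apply the claim to $B(\mathbf t_{r-1},\mathbf u_0)$, viewed as a function of the $r$'th factor of $\mathbf t_{r-1}$. With probability at least $2\gamma/3$, both $\mathbf t_r$ and one of its siblings satisfy $|B(\cdot,\mathbf u_0)|\ge4^{-r}$. Hence, with probability at least $(2\gamma/3)^m$, there are $m+1$ pieces with $|B(\mathbf p,\mathbf u_0)|\ge4^{-m}$.

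Suppose that this happens, and let $\mu$ be the maximum of $|B(\mathbf p,\mathbf p')|$ over pairs of different pieces. Since the pieces sum to $\mathbf u_0$, each of the $m+1$ pieces above satisfies

$$|B(\mathbf p,\mathbf p)|\ge4^{-m}-2m\mu.$$

The matrix of $B$ on these $m+1$ pieces is singular, so it is not strictly diagonally dominant. Thus $4^{-m}-2m\mu\le m\mu$, that is, $\mu\ge4^{-m}/(3m)$. A pair attaining $\mu$ is chosen with probability at least $1/(2m(2m+1))$. We may therefore take

$$c_0=\min\left\{\frac{4^{-m}}{3m},\ \frac{(2\gamma/3)^m}{2m(2m+1)}\right\}.\qquad∎$$

*Proof of Lemma 2.* Let $\mathbf u$ be the tensor product of $\binom q2$ copies of $\mathbf u_0$, indexed by the pairs $s<t$ in $[q]$. To generate a $j$-tuple, start from $E_1=\cdots=E_j=\mathbf u$. For each pair $s<t\le j$ in turn, draw an independent pair $(\mathbf p,\mathbf p')$ from Lemma 3. Replace the factor indexed by $(s,t)$ with $\mathbf p$ in $E_s$, and with $\mathbf p'$ in $E_t$.

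For (a), let $\mathbf w$ be the corresponding tensor power of $\mathbf w_0$. Each $\mathbf w^\intercal E_s$ is a product of zeros and ones. The factor $(s,t)$ prevents $\mathbf w^\intercal E_s$ and $\mathbf w^\intercal E_t$ from both being $1$.

For (b), condition on the draws that precede the pair $(s,t)$. As a function of the two factors being replaced, $B(E_1,\ldots,E_j)$ is a bilinear form of rank at most $m$. With probability at least $c_0$, the replacement retains at least a fraction $c_0$ of its absolute value. Hence (b) holds with $c=c_0^{\binom q2}$. ∎

## V. Hardness of Saving One Feature

We now state the main result. Recall that $D^*=D$ for multilinear and quadratic families.

**Theorem 3.** *Suppose that $\mathcal F(\mathbf z_{[k]})$ consists of monomials and that $D^*>k$. Fix an integer $\kappa\ge1$. Given a dataset of dimension $d\ge\ell$ and a rational $\epsilon>0$, and with $L=d^\kappa$, it is NP-hard to distinguish between*

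$$\operatorname{res}_k(\mathcal F)\le\epsilon^2\qquad\text{and}\qquad \operatorname{res}_{D^*-1}(\mathcal P_L)>L\epsilon^2.$$

The dataset is a mixture with one component for each monomial. We describe the components with free parameters, since they are used again in Section VI.

Let $\mathcal M$ be a finite set of exponents of nonconstant monomials in $k$ variables. Assume that they have degree at most $\ell$, where $\ell\ge2$, and that none is an odd power. Apply Lemma 2 with $m=|\mathcal M|$ and $q=\ell$, and let $K=\ell L$.

For each $\beta\in\mathcal M$ with $|\beta|\ge2$, choose $T_\beta\subseteq[k]$ so that

$$j_\beta\triangleq\sum_{i\in T_\beta}\beta_i\quad\text{is positive and even.}$$

This is possible because $\beta$ has either a positive even entry or two odd entries. For $|\beta|=1$, let $T_\beta=\varnothing$ and $j_\beta=0$.

**Definition 2.** Given an amplitude $a_\beta>0$ and a vector $\boldsymbol\rho_\beta$ of $k$ nonnegative scales, *component $\beta$* is the distribution of $(Y,H)\in\mathbb R^{\mathcal M}\times(\mathbb R^n)^k$ generated as follows. Write $j=j_\beta$.

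1. Draw $\tau\in\Gamma_K$ and $s\in\Gamma_\ell$ uniformly.
2. If $j>0$, draw a $j$-tuple $E$ from Lemma 2 and a uniform subset $S\subseteq[j]$. Set $\boldsymbol\xi_S=\mathbf u-2\sum_{t\in S}E_t$.
3. With all draws independent, and with $s^0=1$, output

$$Y=a_\beta\,\tau^{|\beta|}s^{j}\,\mathbf e_\beta,\qquad H_i=\begin{cases}\rho_{\beta,i}\,\tau s\,\boldsymbol\xi_S& \text{if } i\in T_\beta,\\ \rho_{\beta,i}\,\tau\,\mathbf u& \text{otherwise.}\end{cases}$$

Note that $\mathbb E[H]=0$, by the symmetry of $\tau$. If $\varphi$ is satisfiable, then $\mathbf w^\intercal\boldsymbol\xi_S\in\{\pm1\}$ by Lemma 2(a). Since $j_\beta$ is even, the features $Z_i=\mathbf w^\intercal H_i$ then satisfy

$$Z^\beta=\boldsymbol\rho_\beta^{\,\beta}\,\tau^{|\beta|}s^{j_\beta}\qquad\text{and}\qquad|Z_i|\le\rho_{\beta,i}\tag{7}$$

on component $\beta$. The next lemma handles $\gamma$-far formulas.

**Lemma 4.** *There is $c_1>0$, depending only on $\mathcal M$ and $\ell$, such that the following holds for every $L\ge1$, with $\theta=c_1L^{-\ell-1}$, and for all amplitudes and scales. Let $\varphi$ be $\gamma$-far. Let $G=Q\circ V$, where $V$ is a matrix with fewer than $|\mathcal M|$ rows and $Q$ is a polynomial map into $\mathbb R^{\mathcal M}$ of degree at most $L$. Then on some component $\beta$,*

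$$\Pr\big[\,\|G(Y,H)-Y\|>\theta a_\beta\,\big]>\theta.\tag{8}$$

*Proof.* Let $\Lambda=9(4K\ell)^{\ell+1}$ and $n_1=(2K+1)(2\ell+1)2^\ell$. Since $K=\ell L$, we can choose $c_1$ so that for all $L$,

$$n_1\theta<c\qquad\text{and}\qquad 2\Lambda\theta/c<|\mathcal M|^{-1/2}.\tag{9}$$

Let $G_r$ be the homogeneous part of degree $r$ of $G$, and let $J=G_1$. Every $G_r$ factors through $V$. In particular, $\operatorname{rank}J<|\mathcal M|$.

Suppose that (8) fails for every $\beta$. We will find vectors $\mathbf x_\beta$ with

$$\|J\mathbf x_\beta-\mathbf e_\beta\|\le2\Lambda\theta/c\quad\text{for all }\beta\in\mathcal M.\tag{10}$$

By (9), the square matrix with columns $J\mathbf x_\beta$ is then at Frobenius distance less than $1$ from the identity. It is therefore invertible, which contradicts the bound on the rank of $J$.

*Case $|\beta|=1$.* The component consists of the points $\tau a_\beta\mathbf x_\beta$, for a fixed vector $\mathbf x_\beta$ whose $Y$-part is $\mathbf e_\beta$. Each value of $\tau$ has probability greater than $\theta$. Hence the polynomial $G(\tau a_\beta\mathbf x_\beta)-\tau a_\beta\mathbf e_\beta$ has norm at most $\theta a_\beta$ on all of $\Gamma_K$. Its linear coefficient is $a_\beta(J\mathbf x_\beta-\mathbf e_\beta)$, so (10) follows from Lemma 1.

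*Case $|\beta|\ge2$.* Let $j=j_\beta$ and $\mathbf x_\beta=(\mathbf e_\beta,0)$. Write $H=\tau(\mathbf h_0+s\,h(\boldsymbol\xi_S))$, where $\mathbf h_0$ is a fixed vector and $h$ is a fixed linear map.

Call a tuple $E$ *good* if $\|G(Y,H)-Y\|\le\theta a_\beta$ for all choices of $(\tau,s,S)$. There are at most $n_1$ such choices, and they are equally likely. Therefore

$$\Pr[E\text{ is not good}]\le n_1\theta<c.\tag{11}$$

Fix a good $E$ and a set $S$. As a polynomial in $\tau$, the error $G(Y,H)-Y$ has degree at most $\ell L$. A monomial of degree $r$ in $Y$ and degree $r'$ in $H$ contributes to the power $\tau^{r|\beta|+r'}$. This exponent equals $|\beta|$ only if $(r,r')$ is $(1,0)$ or $(0,|\beta|)$. The coefficient of $\tau^{|\beta|}$ is therefore

$$a_\beta s^j(J\mathbf x_\beta-\mathbf e_\beta)+G_{|\beta|}\big(0,\ \mathbf h_0+s\,h(\boldsymbol\xi_S)\big).\tag{12}$$

This is a polynomial in $s$ of degree at most $\ell$. Let $\tilde G$ be the symmetric multilinear map associated with $G_{|\beta|}(0,\cdot)$, and define

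$$B(\boldsymbol\xi_1,\ldots,\boldsymbol\xi_j)=\binom{|\beta|}{j}\tilde G\big(h(\boldsymbol\xi_1),\ldots,h(\boldsymbol\xi_j),\mathbf h_0,\ldots,\mathbf h_0\big).$$

The coefficient of $s^j$ in the second term of (12) is $B(\boldsymbol\xi_S,\ldots,\boldsymbol\xi_S)$. Applying Lemma 1 first in $\tau$ and then in $s$ gives

$$\big\|a_\beta(J\mathbf x_\beta-\mathbf e_\beta)+B(\boldsymbol\xi_S,\ldots,\boldsymbol\xi_S)\big\|\le\Lambda\theta a_\beta.\tag{13}$$

Sum the $2^j$ vectors in (13) with signs $(-1)^{j-|S|}$. The first term does not depend on $S$ and cancels. By (2), what remains is $j!(-2)^jB(E_1,\ldots,E_j)$. Hence every good tuple satisfies

$$\|B(E_1,\ldots,E_j)\|\le\Lambda\theta a_\beta.\tag{14}$$

Choose a unit vector $\boldsymbol\omega$ with $\boldsymbol\omega^\intercal B(\mathbf u,\ldots,\mathbf u)=\|B(\mathbf u,\ldots,\mathbf u)\|$. The form $\boldsymbol\omega^\intercal B$ does not depend on $E$. It depends on each argument $\boldsymbol\xi$ only through $V(0,h(\boldsymbol\xi))$, so its rank is at most $|\mathcal M|$. By (11), the event of Lemma 2(b) for this form contains a good tuple. Together with (14), this gives

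$$\|B(\mathbf u,\ldots,\mathbf u)\|\le\Lambda\theta a_\beta/c.$$

Finally, take $S=\varnothing$ in (13), so that $\boldsymbol\xi_S=\mathbf u$. We obtain $\|J\mathbf x_\beta-\mathbf e_\beta\|\le\Lambda\theta(1+1/c)$, which implies (10). ∎

It remains to choose the parameters so that on component $\beta$, every monomial other than $Z^\beta$ is negligible.

*Proof of Theorem 3.* Let $\mathcal M$ consist of the exponents of the $D^*$ monomials in Definition 1. The dimension $d=D^*+kn$ does not depend on $L$, so we may set $L=d^\kappa$. Let $R$ be the smallest positive integer with $R^2>LD^3/\theta^3$. It is polynomial in the size of $\varphi$. Set

$$a_\beta=R^{\|\beta\|^2},\qquad\rho_{\beta,i}=R^{2\beta_i}.$$

Draw $(Y,H)$ from component $\beta$ with probability $a_\beta^{-2}$. These probabilities sum to at most $D/R^2\le1$, and with the remaining probability we let $(Y,H)=0$. Define

$$X=(Y-\mathbb E[Y],\ \eta H),$$

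where the rational $\eta>0$ is chosen so that $\|\eta H\|\le1/R$ always. All probabilities have a common denominator of polynomial magnitude, and all coordinates have polynomial bit length. By repeating points, we obtain in polynomial time a dataset with this distribution. Let $\epsilon=D/R$.

Suppose that $\varphi$ is satisfiable. Use the features $Z_i=\mathbf w^\intercal H_i$, which are linear in $X$. Estimate $\eta H$ by $0$, and estimate $Y_\alpha$ by

$$\hat Y_\alpha=R^{-\|\alpha\|^2}Z^\alpha.$$

The shift $\mathbb E[Y]$ is absorbed by the constant function. When $(Y,H)=0$ there is no error. On component $\beta$, (7) gives $\hat Y_\beta=Y_\beta$. For $\alpha\ne\beta$ we have $Y_\alpha=0$ on this component, and its contribution to $\mathbb E[(\hat Y_\alpha-Y_\alpha)^2]$ is at most

$$R^{-2\|\beta\|^2}\cdot R^{-2\|\alpha\|^2}\cdot R^{4\alpha^\intercal\beta}=R^{-2\|\alpha-\beta\|^2}\le R^{-2}.$$

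The total mean squared error is at most $(D(D-1)+1)/R^2\le\epsilon^2$. By (1), $\operatorname{res}_k(\mathcal F)\le\epsilon^2$.

Suppose that $\varphi$ is $\gamma$-far. Take any $D^*-1$ features and their best decoder of degree at most $L$. Adding $\mathbb E[Y]$ to its first $D^*$ entries gives a map $G(Y,H)$ of the form in Lemma 4, since translation and scaling preserve degrees. For the component $\beta$ provided by that lemma,

$$\mathbb E\|G(Y,H)-Y\|^2\ge a_\beta^{-2}\cdot\theta\cdot(\theta a_\beta)^2=\theta^3.$$

Some diagonal entry of the residual covariance matrix is thus at least $\theta^3/D$. Hence $\operatorname{res}_{D^*-1}(\mathcal P_L)\ge\theta^3/D>L\epsilon^2$. ∎

**Corollary 1.** *Assume that $\mathrm P\ne\mathrm{NP}$, and let $\mathcal F$, $k$, and $L$ be as in Theorem 3. No polynomial-time algorithm, given a dataset with $\operatorname{res}_k(\mathcal F)\le\epsilon^2$, always outputs a rational matrix $V$ with fewer than $D^*$ rows and $\lambda_1(\Sigma_{\mathcal P_L}(V))\le L\epsilon^2$.*

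*Proof.* There are polynomially many monomials of degree at most $L$ in fewer than $D^*$ variables. The condition on $V$ can therefore be checked in polynomial time by rational linear algebra. Running the algorithm and checking its output would distinguish the two cases of Theorem 3. ∎

**Example 2.** Let $\mathcal F$ be the multilinear monomials of degree at most $4$, as in the experiments of [1]. If $10$ features suffice, then GFR finds at most $385$, and finding $384$ is NP-hard.

## VI. Hardness for Bounded Data

The datasets of Theorem 3 contain rare points of large norm. One might hope to avoid the lower bound by assuming bounded data, or by discarding outliers. For fixed $\ell$ we have $\binom k\ell\ge(1-O(1/k))D$, so the following theorem shows that the lower bound survives up to lower-order terms.

**Theorem 4.** *Let $2\le\ell\le k-2$, and suppose that $\mathcal F(\mathbf z_{[k]})$ contains all multilinear monomials of degree $\ell$. For every fixed $L\ge\ell$ there is a constant $\theta'>0$ such that, for datasets of $N$ points in the unit ball, it is NP-hard to distinguish between the following cases.*

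*(a) Some $k$ features and some decoder from $\mathcal F$ reconstruct every point within distance $2^{-N}$.*

*(b) For any $\binom k\ell-1$ features, every decoder from $\mathcal P_L$ errs by more than $\theta'$ on more than $\theta'N$ points.*

*Proof.* Let $\mathcal M$ be the set of vectors in $\{0,1\}^k$ with $\ell$ ones. In Definition 2, take $a_\beta=1$ and $\boldsymbol\rho_\beta=\beta$, and mix the components with equal weights. This distribution is uniform on a list of polynomial length $N$. Let $X=\frac13(Y-\mathbb E[Y],\eta H)$, where $\eta>0$ is chosen so that $\|\eta H\|\le2^{-N}$ always. Since $\|Y\|\le1$, the points lie in the unit ball.

Suppose that $\varphi$ is satisfiable. On component $\beta$, (7) gives $Z^\beta=Y_\beta$, and it gives $Z_i=0$ whenever $\beta_i=0$. Every other $\alpha\in\mathcal M$ involves such an index $i$, so $Z^\alpha=0=Y_\alpha$. Thus $Y$ is reconstructed exactly, and (a) holds.

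If $\varphi$ is $\gamma$-far, then Lemma 4 gives (b) with $\theta'=\theta/(3|\mathcal M|)$. ∎

**Remark 2.** In this construction, $N$ is at most $L$ times a polynomial in the size of $\varphi$. For any fixed $\delta>0$, taking $L$ to be a large power of that size makes $L\ge N^{1-\delta}$. The quantity $\theta'$ is then inverse polynomial in $N$, and still far larger than $2^{-N}$. Hardness therefore persists for decoders of degree $N^{1-\delta}$, whereas degree $N-1$ makes a single feature sufficient (Remark 1).

## VII. Hardness of Maximizing the Explained Variance

For multilinear families and decoders of constant degree, the gap in residual variance can be made as large as possible.

**Theorem 5.** *Suppose that $\mathcal F(\mathbf z_{[k]})$ consists of multilinear monomials and that $D>k$. Fix $L\ge\ell$ and $\delta\in(0,1/2)$. For datasets with $\lambda_1(\Sigma)\le1+\delta$ and $|\operatorname{tr}\Sigma-D|\le\delta$, it is NP-hard to distinguish between the following cases.*

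*(a) Some $V$ with $k$ rows satisfies $\operatorname{tr}\Sigma_{\mathcal F}(V)\le\delta$.*

*(b) For every $m<D$, every $V$ with $m$ rows satisfies $\lambda_{D-m}(\Sigma_{\mathcal P_L}(V))\ge1-\delta$.*

The proof uses the fact that nonlinear multilinear monomials vanish on the coordinate axes. We add rare test points that a satisfying assignment maps into the axes. For $\gamma$-far formulas, these points force the best decoder to be almost affine on the rest of the data.

*Proof.* Let $\mathcal M$ be the set of the $D$ exponents, and apply Lemma 2 with rank parameter $D$ and $q=L$. Let $R$ be a large constant integer. The implied constants below depend only on $k$ and $L$.

In the space of pairs $(Y,H)$, let $\mathbf y_\alpha$ be the unit vector of the coordinate $Y_\alpha$. Let $h_i(\boldsymbol\xi)$ be the vector with $H_i=\boldsymbol\xi$ and zeros elsewhere. A *type* is a sequence $(i_1,\ldots,i_j,\alpha_{j+1},\ldots,\alpha_r)$, where $2\le r\le L$, $0\le j\le r$, $i_t\in[k]$, and $\alpha_t\in\mathcal M$. The distribution has two components.

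- The *main component* has probability $1-R^{-3}$. Draw $\mathbf z\in\{\pm1\}^k$ uniformly, and set $Y_\alpha=\mathbf z^\alpha$ and $H_i=z_i\mathbf u$.
- The *test component* has probability $R^{-3}$. Draw a uniform type. Then draw independently and uniformly a set $S\subseteq[r]$, a number $\tau\in\Gamma_L$, and, if $j>0$, a $j$-tuple $E$. Let $\mathbf x_t=h_{i_t}(E_t)$ for $t\le j$, and $\mathbf x_t=\mathbf y_{\alpha_t}$ for $t>j$. Set $(Y,H)=R\tau\,\mathbf x_S$, where $\mathbf x_S=\sum_{t\in S}\mathbf x_t$.

Let $X=(Y,\eta H)$, where $\eta>0$ is chosen so that $\|\eta H\|^2\le1/R$ always. This is a dataset of polynomial size with zero mean. The entries of $Y$ are orthonormal on the main component, and $\|Y\|\le RL$ on the test component. Hence $\mathbb E[YY^\intercal]=I+O(1/R)$, and the conditions on $\Sigma$ hold for large $R$.

Suppose that $\varphi$ is satisfiable. Let $Z_i=\mathbf w^\intercal H_i$, estimate $Y_\alpha$ by $Z^\alpha$, and estimate $\eta H$ by $0$. The estimate of $Y$ is exact on the main component. On the test component, Lemma 2(a) shows that at most one $Z_i$ is nonzero, and that $|Z_i|\le R$. All nonlinear monomials $Z^\alpha$ vanish there, so the error is $O(R)$. The total mean squared error is $O(1/R)$, which gives (a).

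Suppose that $\varphi$ is $\gamma$-far, and let $V$ have $m<D$ rows. Write $\mathbb E_0$ for expectation over the main component, and let

$$\mathcal U=\{\boldsymbol\omega\in\mathbb R^{\mathcal M}:\ \mathbb E_0[(\boldsymbol\omega^\intercal Y)\,VX]=0\}.$$

This subspace has dimension at least $D-m$. Fix a unit vector $\boldsymbol\omega\in\mathcal U$. Let $g(Y,H)$ be the projection of $\boldsymbol\omega^\intercal Y$ on the polynomials of degree at most $L$ in $VX$, under the full distribution. Let $g_r$ be its homogeneous parts, and let $B_r$ be their symmetric multilinear forms.

For large $R$ we have $\mathbb E[g^2]\le\mathbb E[(\boldsymbol\omega^\intercal Y)^2]\le2$. There are only $O(1)$ choices of the type, of $S$, and of $\tau$. For each choice, the expectation over $E$ therefore satisfies

$$\mathbb E_E[g(R\tau\mathbf x_S)^2]=O(R^3).$$

Let $r\ge 2$ be the length of the type. The coefficient of $\tau^r$ in $g(R\tau\mathbf x_S)$ is $R^rg_r(\mathbf x_S)$, so Lemma 1 gives $\mathbb E_E[g_r(\mathbf x_S)^2]=O(R^{3-2r})=O(1/R)$. By (2),

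$$\mathbb E_E[B_r(\mathbf x_1,\ldots,\mathbf x_r)^2]=O(1/R).$$

If $j>0$, then $B_r(\mathbf x_1,\ldots,\mathbf x_r)$ is a $j$-linear form in $E_1,\ldots,E_j$ of rank at most $m$. By Lemma 2(b), its mean square is at least $c^3$ times its squared value at $(\mathbf u,\ldots,\mathbf u)$. Thus, for every type, including those with $j=0$,

$$B_r\big(h_{i_1}(\mathbf u),\ldots,h_{i_j}(\mathbf u),\mathbf y_{\alpha_{j+1}},\ldots,\mathbf y_{\alpha_r}\big)=O(R^{-1/2}).$$

Every point of the main component is a combination, with coefficients $\pm1$, of the $k+D$ vectors $h_i(\mathbf u)$ and $\mathbf y_\alpha$. By multilinearity and symmetry, $g=g_0+g_1+O(R^{-1/2})$ at all these points.

The function $g_0+g_1$ is affine in $VX$. Since $\mathbb E_0[Y]=0$ and $\boldsymbol\omega\in\mathcal U$, it is orthogonal to $\boldsymbol\omega^\intercal Y$ on the main component. Hence $\mathbb E_0[(\boldsymbol\omega^\intercal Y-g_0-g_1)^2]\ge1$, and

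$$\mathbb E[(\boldsymbol\omega^\intercal Y-g)^2]\ge1-O(R^{-1/2}).$$

The left-hand side is the quadratic form of $\Sigma_{\mathcal P_L}(V)$ at $(\boldsymbol\omega,0)$. The bound holds for all unit vectors in $\mathcal U$, so for large $R$ the Courant–Fischer theorem gives (b). ∎

**Corollary 2.** *Let $\mathcal F$ and $k$ be as in Theorem 5. For every $\delta'>0$, it is NP-hard to approximate the largest variance explained by $k$ features within the ratio $k/D+\delta'$. Hence Theorem 2(b) is optimal.*

*Proof.* In case (a), some $k$ features explain at least $D-2\delta$. In case (b), any $k$ features explain at most

$$D+\delta-(D-k)(1-\delta)\le k+D\delta,$$

even with the larger family $\mathcal P_L$. The ratio of the two bounds tends to $k/D$ as $\delta\to0$. ∎

For the family of all multilinear polynomials, the optimal ratio is thus $k/(2^k-1)$.

## VIII. Literature Review

GFR was introduced in [1], along with selection algorithms that extend the Fourier method of Heidari *et al.* [2]. Linear features with polynomial decoders are also used in model reduction, notably as quadratic manifolds [3]. Schwerdtner and Peherstorfer [4] show that the leading principal components can be a poor choice there, and they select components greedily. Bensalah, Nouy, and Soffo [5] use compositions of polynomials as decoders.

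The closest earlier lower bounds are dimension counts. The error of a polynomial manifold is at least that of the best linear space with as many dimensions as the decoder has terms; see Buchfink, Glas, and Haasdonk [6] and [4, Prop. 1]. Inequality (4) is this known argument. These bounds limit what the *best* features can do, whereas ours limit what can be found efficiently. We are not aware of an earlier hardness of approximation result for this problem. In the related supervised problem with Gaussian inputs, polynomials of a few linear features can be learned efficiently under a nondegeneracy condition [7].

Lemma 3 is a rank-gap statement. Such gaps have been studied for matrix completion [11] and for spaces of matrices that contain a rank-one matrix. In particular, Guruswami, Ren, and Tang [12], building on Khot and Saket [13], use moment matrices to prove NP-hardness of every constant gap over finite fields. The principle that small consistent lists of local assignments yield a global assignment appears in Barto and Kozik [14]. We do not claim the existence of a constant rank gap as new. Our reductions need a version over the reals that tolerates errors, assumes no bound on the entries, and applies to multilinear forms, so we proved one directly.

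The scales $R^{\|\beta\|^2}$ in Section V make each monomial dominant in its own region. This is the convex lifting familiar from Viro's patchworking [15].

## IX. Discussion and Future Work

For multilinear and quadratic families, the worst-case guarantee of GFR on the number of features cannot be improved in polynomial time unless P = NP. Since PCA has the same guarantee, a better bound for GFR, or for any efficient replacement, requires an assumption on the data beyond the existence of $k$ good features.

We did not determine the exact threshold for families with odd powers. For $\mathcal P_\ell$ with $\ell\ge3$, it lies between $D-k\lfloor(\ell-1)/2\rfloor$ and $D$. Our construction hides a sign that the monomial does not detect, and an odd power has no such sign.

Two further questions remain. First, our results use $\epsilon>0$. If $\epsilon=0$, then the data spans at most $D$ dimensions, so the corresponding question concerns $k$ that grows with the input. Second, for feature *selection* with fixed $k$, exhaustive search takes polynomial time. It would be interesting to find the best guarantee achievable there in time $f(k)\cdot\operatorname{poly}(N,d)$.

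## Appendix A. Proof of Lemma 1

The Lagrange basis polynomial of the node $i$, among the nodes $-K,\ldots,K$, is

$$l_i(t)=\pm\frac{(K!)^2}{(K+i)!\,(K-i)!}\cdot\frac{t}{t-i}\cdot\prod_{b=1}^K\left(1-\frac{t^2}{b^2}\right).$$

On the complex circle $|t|=1/2$, the first two factors have absolute value at most $1$, and the product has absolute value at most $e^{\pi^2/24}<2$. By Cauchy's estimate, the coefficient of $t^r$ in $l_i$ has absolute value at most $2\cdot2^r$. Since $p(\tau)=\sum_ip(i/K)\,l_i(K\tau)$, its coefficient of $\tau^r$ has norm at most

$$(2K+1)\cdot2(2K)^r\max_{\Gamma_K}\|p\|\le3(2K)^{r+1}\max_{\Gamma_K}\|p\|.\qquad∎$$
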